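# Sharp adaptive density estimation on bounded domains under mixing conditions: the exact price of the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax $\mathbb L_2$ risk for estimating the marginal density of a $\beta$-mixing process on a known bounded domain of $\mathbb R^d$. The domain may have corners, cusps or a fractal boundary. A single estimator attains this risk, constant included, over Sobolev, Gevrey, analytic and entire classes, and also when the density is holomorphic on a complex neighbourhood of unknown shape. The formulas reveal a threshold. Below analytic smoothness the boundary costs nothing to first order. At analytic smoothness it strictly increases the constant, which becomes the integral of the density against a Monge–Ampère measure. Beyond analytic smoothness it slows the rate.

**MSC 2020:** Primary 62G07; secondary 62C20, 60G10, 32U35.

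**Keywords:** bounded support, exact minimax constant, sharp adaptation, mixing processes, pluripotential theory.

## 1. Introduction

Consider the estimation of a density $f$ on a known bounded domain $D\subset\mathbb R^d$ from identically distributed, possibly dependent observations $X_1,\dots,X_n$. Ordinary kernel estimators are biased near $\partial D$. Many corrections exist, from reflection (Schuster, 1985) to multivariate boundary kernels (Müller and Stadtmüller, 1999). They all aim to estimate as well as if there were no boundary. We determine when this is possible, and what is lost when it is not.

Bertin, El Kolei and Klutchnikoff (2019) obtained the rate $n^{-\gamma/(2\gamma+d)}$ on the cube, adaptively and with no upper bound on the Hölder exponent $\gamma$. Bertin, Klutchnikoff, León and Prieur (2020), our starting point, extended this to geometrically mixing processes and to domains with a cone condition. Pointwise rates on more singular domains were found by Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026). These results concern finite smoothness and hold up to constants. Remark 3 of Bertin et al. (2020) notes that the variance of a boundary kernel grows with its order. This raises the question of whether very smooth densities pay an unavoidable price for the boundary.

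We prove that they do. For instance, let $f$ be the restriction to $D$ of a function whose Fourier transform decays like $\exp(-a|\xi|^r)$. Put $c_d=(2\pi)^{-d}\operatorname{Vol}\{|\xi|\le1\}$. Then $n$ times the local minimax mean integrated squared error is equivalent to

$$
\begin{cases}
c_d\left(\dfrac{\log n}{2a}\right)^{d/r}, & r<1,\\[2mm]
\dfrac1{d!}\left(\dfrac{\log n}{2}\right)^{d}\displaystyle\int f\,d\mu_{\Omega_a}, & r=1,\\[2mm]
\dfrac1{d!}\left(\dfrac{r\log n}{2(r-1)\log\log n}\right)^{d}\displaystyle\int f\,d\mu_{\overline D}, & r>1.
\end{cases}
$$

Here $\mu_{\Omega_a}$ and $\mu_{\overline D}$ are equilibrium measures of $\overline D$, viewed as a subset of $\mathbb C^d$. The first line is the formula without boundary, and the other two are strictly worse than their counterparts on $\mathbb R^d$. One estimator attains all these constants under mixing. It also attains Pinsker's constant on every Sobolev class, and it adapts exactly to an infinite-dimensional nuisance parameter, the region where $f$ is holomorphic.

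Exact constants go back to Pinsker (1980). For densities, see Efromovich and Pinsker (1982), Golubev (1992) and Schipper (1996). Efromovich (2008) obtained sharp adaptation on the real line over Sobolev and infinitely differentiable classes. Ibragimov (2001) found the rates for analytic functions on an interval, and Lerasle (2011) proved oracle inequalities with leading constant one under mixing.

On the spectral side, Widom (1964) found the three regimes for eigenvalues of convolution operators on an interval. The Kolmogorov widths of holomorphic classes in several variables are governed by Monge–Ampère capacity, as conjectured by Zakharyuta (Nivoche, 2004; Bandtlow and Nivoche, 2022). Counting eigenvalues is not enough here, because the variance of a density estimator depends on where the eigenfunctions live. We obtain their spatial distribution from the equidistribution theorem of Berman, Boucksom and Witt Nyström (2011), which is our main external tool. To our knowledge, the exact density estimation risks on general domains and their simultaneous attainment are new even for independent data.

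Section 2 sets the framework, Section 3 defines the procedure and Section 4 states the results. Section 5 computes some constants, and Section 6 contains the proofs. The classical results that we use are stated in Appendix B as (B1)–(B6).

## 2. Statistical framework

Let $\mathbb X=(X_i)_{i\in\mathbb Z}$ be strictly stationary with values in $D$ and marginal density $f$. We write $K=\overline D$. The norm and inner product of $\mathbb L_2(D)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and $\mu(f)=\int f\,d\mu$.

### 2.1. Assumptions on the law of the process

Fix $f_\infty>1/|D|$ and $\bar\beta>0$.

**Assumption 1.** We have $f\le f_\infty$, and for each $l\geq1$ the pair $(X_0,X_l)$ has a density $f^{(l)}\le f_\infty^2$.

**Assumption 2.** The $\beta$-mixing coefficients satisfy $\sum_{l\ge1}\sqrt{\beta(l)}\le\bar\beta$.

These conditions cover independent data, the processes of Bertin et al. (2020), and polynomial mixing with exponent larger than 2.

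### 2.2. Geometric assumptions on the domain

**Assumption 3.** The set $D$ is nonempty, open and bounded, and $|\partial D|=0$. For every $x\in\partial D$ there is a real-analytic map $\zeta:(-1,1)\to\mathbb R^d$ with $\zeta(0)=x$ and $\zeta((0,1))\subset D$.

This accessibility condition is classical in pluripotential theory (Pleśniak, 1984). The following examples are checked in Appendix A.

**Example 1.** Domains satisfying Assumptions 4 and 5 of Bertin et al. (2020), such as cubes, simple polygons and planar domains with a rolling condition.

**Example 2.** Bounded domains that are locally subgraphs of continuous functions. Arbitrarily sharp cusps and fractal graphs are allowed.

**Example 3.** Bounded open subanalytic sets.

Assumptions 1–3 are in force throughout.

### 2.3. Smoothness spaces

With $\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$, let $H_\omega$ be the space of functions on $\mathbb R^d$ for which

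$$\|g\|_{H_\omega}^2=(2\pi)^{-d}\int|\mathcal Fg(\xi)|^2e^{2\omega(|\xi|)}d\xi<\infty .$$

The choice $e^{2\omega(t)}=(1+t^2)^s$, $s>0$, gives the Sobolev space $H^s$.

We call $\omega:[0,\infty)\to[0,\infty)$ a *weight* if it is continuous, strictly increasing and regularly varying at infinity with positive index, and if its *slope* $a=\lim_{t\to\infty}\omega(t)/t\in[0,\infty]$ exists. We write $W(k)=\omega^{-1}(k)$ for large $k$.

An open set $\Omega\subset\mathbb C^d$ is *admissible* if it contains $K$, is invariant under complex conjugation, and equals $\{\varpi<0\}$ for a continuous plurisubharmonic (psh) function $\varpi$ on $\mathbb C^d$. Every conjugation-invariant open convex neighbourhood of $K$ is admissible, in particular the tube $\Omega_a=\{|\operatorname{Im}z|<a\}$. For bounded admissible $\Omega$, let $A^2(\Omega)$ be the Hilbert space of square integrable holomorphic functions on $\Omega$.

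The spaces $H_\omega$, with $\omega$ a weight, and the spaces $A^2(\Omega)$ are called *supersmooth*.

For a locally bounded psh function $u$, let $\operatorname{MA}(u)=(\frac i\pi\partial\bar\partial u)^d$ be its Monge–Ampère measure. For $d=1$ this is $\Delta u/2\pi$. A star denotes upper semicontinuous regularization. For an open set $\Omega\supset K$, put

$$U_\Omega=\big(\sup\{v\text{ psh on }\Omega:\ v\le1,\ v\le0\text{ on }D\}\big)^*,\qquad\mu_\Omega=\operatorname{MA}(U_\Omega).$$

For admissible $\Omega$, this is a finite measure carried by $K$ (Lemma 9).

Let $\mathcal L$ be the class of psh functions $v\le\log^+|z|+O(1)$ on $\mathbb C^d$. For a compact set $B$, let $V_B=\sup\{v\in\mathcal L:v\le0\text{ on }B\}$. The *equilibrium measure* $\mu_K=\operatorname{MA}(V_K^*)$ is a probability measure on $K$.

To each supersmooth space we attach a regularly varying function $N$ and a measure $\mu$.

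| Space | $N(k)$ | $\mu$ |
|---|---|---|
| $H_\omega$, $a=0$ | $c_dW(k)^d$ | Lebesgue measure on $D$ |
| $H_\omega$, $0<a<\infty$ | $k^d/d!$ | $\mu_{\Omega_a}$ |
| $A^2(\Omega)$ | $k^d/d!$ | $\mu_\Omega$ |
| $H_\omega$, $a=\infty$ | $\big(k/\log(k/W(k))\big)^d/d!$ | $\mu_K$ |

We set $k_n=\frac12\log n$ and $N_n=N(k_n)$. For $H^s$ and a radius $L>0$, we let $\mu$ be Lebesgue measure on $D$ and set

$$N_n=\frac{s}{s+d}\,c_dW_n^d,\qquad W_n=\left(\frac{nL^2(s+d)(2s+d)}{c_d\,d\,s}\right)^{1/(2s+d)}.\tag{1}$$

In all cases $N_n\ge c\log n/\log\log n$ for some $c>0$ and all large $n$.

### 2.4. Minimax framework

For a function on $D$, $\|\cdot\|_H$ denotes the smallest norm of an extension in $H$. A *centre* is a density $f_0$ on $D$, continuous on $K$, with $\|f_0\|_H<\infty$ and $0<\min f_0\le\max f_0<f_\infty$. Define

$$\mathbb F(H,f_0,L)=\{f\text{ density on }D:\ f\le f_\infty,\ \|f-f_0\|_H\le L\}.$$

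The risk of an estimator is $R_n(\tilde f,f)=(\mathbf E\|\tilde f-f\|_2^2)^{1/2}$. A supremum over $\mathbb F$ runs over all processes that satisfy Assumptions 1 and 2 and have their marginal density in $\mathbb F$.

## 3. Statistical procedure

### 3.1. Family of estimators

Let $H$ be supersmooth. The restriction map $\mathsf R:H\to\mathbb L_2(D)$ is compact and has dense range. Hence $\mathsf R\mathsf R^*$ has an orthonormal basis of real continuous eigenfunctions $e_j$, with eigenvalues $e^{-2t_j}$ and $t_j\to\infty$. We call $(e_j)$ the *basis of $H$* and $t_j$ the *level* of $e_j$. Put

$$\nu_k(x)=\sum_{t_j\le k}e_j(x)^2,\qquad x\in D.$$

**Proposition 1.**

(i) *For every supersmooth space, $N(k)^{-1}\nu_k(x)\,dx\to\mu$ weakly on $K$ as $k\to\infty$.*

(ii) *For each $\delta>0$ there is $a_0>0$ such that, for every weight of slope at most $a_0$,*

$$\limsup_{k\to\infty}\int_D\left|\frac{\nu_k(x)}{c_dW(k)^d}-1\right|dx\le\delta.$$

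A *rational domain* is a bounded set $\{\sum_l|P_l|^2<1\}\supset K$, where the $P_l$ are finitely many polynomials with coefficients in $\mathbb Q$. It is admissible. Our *dictionary* consists of the following countably many bases, enumerated once and for all:

- the basis of $H_\omega$ with $\omega(t)=a't$, for each rational $a'>0$;
- the basis of $A^2(G)$, for each rational domain $G$;
- the orthonormal polynomials of $\mathbb L_2(D)$, with the degree as level.

For $\kappa\ge1$ and $s>0$, define the filter $\varphi_{\kappa,s}(t)=1$ if $t\le\sqrt\kappa$, and $\varphi_{\kappa,s}(t)=(1-(t/\kappa)^s)_+$ otherwise. Let $\varphi_{\kappa,\infty}(t)=\mathbf 1_{t\le\kappa}$.

Put $l_n=\lceil\log n\rceil$. An index $\eta\in\mathcal E_n$ consists of one of the first $l_n$ bases and of two numbers

$$\kappa\in\{(1+1/l_n)^i:i\ge0\}\cap[1,n],\qquad s\in\{i/l_n:1\le i\le l_n^2\}\cup\{\infty\}.$$

Thus $|\mathcal E_n|\asymp(\log n)^5$. Let $r_n$ be the smallest odd integer at least $3\vee2\log|\mathcal E_n|$. Set $q_n=\lfloor n/r_n^2\rfloor$ and $n_1=n-2r_nq_n$, so that $n_1\sim n$. The estimator $\hat f_\eta$ is the truncation to $[0,\log n]$ of

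$$\sum_j\varphi_{\kappa,s}(t_j)\Big(\frac1{n_1}\sum_{i=1}^{n_1}e_j(X_i)\Big)e_j.$$

**Proposition 2.** *Write $\varphi_j=\varphi_{\kappa,s}(t_j)$ and $J=\#\{j:t_j\le\kappa\}$. If $\log n\ge f_\infty$, then*

$$R_n^2(\hat f_\eta,f)\le\sum_j(1-\varphi_j)^2\langle f,e_j\rangle^2+\frac1{n_1}\sum_j\varphi_j^2\int_Dfe_j^2+\frac{3f_\infty\bar\beta\sqrt J}{n_1}.\tag{2}$$

### 3.2. Selection rule

Cut the last $2r_nq_n$ observations into consecutive blocks of length $q_n$, and keep the second, the fourth, and so on. Let $\mathcal U$ be the set of nonzero differences $\hat f_\eta-\hat f_{\eta'}$, normalized in $\mathbb L_2(D)$. For $u\in\mathcal U$, let $\hat m(u)$ be the median of the $r_n$ block averages of $u(X_i)$.

Let $\bar f$ minimize $\max_{u\in\mathcal U}|\hat m(u)-\langle g,u\rangle|$ over $g\in\mathbb L_2(D)$. This is a finite-dimensional linear program, and ties are broken measurably. The final estimator is

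$$\hat f=\hat f_{\hat\eta},\qquad\hat\eta\in\arg\min_{\eta\in\mathcal E_n}\|\hat f_\eta-\bar f\|_2 .$$

It depends only on $D$ and the data.

**Remark 1.** The rule combines the minimum distance idea of Yatracos (1985) with medians of means (see Lerasle and Oliveira, 2011). Its remainder has to be very small. A term of order $(\log n)/n$ in the squared risk can already exceed the risk that we want to attain.

## 4. Main results

**Theorem 3 (Oracle inequality).** *There are $C$ and $n_0$, depending only on $f_\infty$, $\bar\beta$ and $|D|$, such that for $n\ge n_0$,*

$$R_n(\hat f,f)\le\min_{\eta\in\mathcal E_n}R_n(\hat f_\eta,f)+C\,\frac{\log\log n}{\sqrt n}.$$

**Theorem 4 (Sharp adaptive estimation).** *Let $H$ be any Sobolev or supersmooth space, $f_0$ any centre and $L>0$. With $\mathbb F=\mathbb F(H,f_0,L)$,*

$$\lim_{n\to\infty}\ \sup_{\mathbb F}\frac{nR_n^2(\hat f,f)}{N_n\,\mu(f)}=\lim_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathbb F}\frac{nR_n^2(\tilde f,f)}{N_n\,\mu(f)}=1 .$$

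*The infimum is over all estimators, including those that know $(H,f_0,L)$. The lower bound already holds for independent observations.*

To measure the effect of the boundary, let $N_n^\circ=c_dW(k_n)^d$. For independent data from a density on all of $\mathbb R^d$ in a ball of $H_\omega$, the Fourier cut-off estimator at frequency $W(k_n)$ has squared risk $(N_n^\circ+O(1))/n$. This is the classical benchmark.

**Theorem 5 (Price of the boundary).** *Let $\omega$ be a weight of slope $a$, and let $f$ be a density on $D$ that is continuous on $K$. The limit of $N_n\mu(f)/N_n^\circ$ exists, and it is*

- *equal to $1$ if $a=0$;*
- *at least $1+c$ if $0<a<\infty$, where $c>0$ depends only on $a$ and $D$;*
- *infinite if $a=\infty$.*

**Remark 2.** Thus the boundary is asymptotically free if and only if $\omega(t)=o(t)$. The threshold is analyticity, and not the existence of compactly supported functions in $H_\omega$: the quasi-analytic weight $t/\log(e+t)$ is on the free side. When $a>0$ the loss is spread over all of $D$ (Lemma 10), so it is not confined to a boundary layer.

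**Remark 3.** Let $H$ be supersmooth, and suppose that the class of densities $\{f\le f_\infty,\ \|f\|_H\le L\}$ contains a centre $f_0$ with $\|f_0\|_H<L$. Then its minimax squared risk is equivalent to $n^{-1}N_n\sup\mu(f)$, and $\hat f$ attains it. For the upper bound, the class lies in $\mathbb F(H,f_0,2L)$. For the lower bound, apply Theorem 4 with a small radius at the centres $(1-t)f+tf_0$.

**Remark 4.** The estimator also attains the rate $n^{-\gamma/(2\gamma+d)}$ for restrictions of compactly supported $\gamma$-Hölder functions, for all $\gamma>0$. This follows from Theorem 3, (2) and (10) below, with $w=n^{1/(2\gamma+d)}$.

## 5. Examples of constants

**The disk.** On the unit disk, $\mu_K$ has density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$ (Bedford and Taylor, 1986). Take $\omega(t)=t^2$, the smoothness of Gaussian mixtures. The benchmark is $(\log n)/(8\pi n)$, whereas the exact squared risk on the disk is

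$$\frac1{4\pi n}\Big(\frac{\log n}{\log\log n}\Big)^2\int_D\frac{f(x)}{\sqrt{1-|x|^2}}\,dx .$$

**The interval.** Let $D=(-R,R)$ and $\omega(t)=at$. In the upper half of $\Omega_a$, the function $U_{\Omega_a}$ is the real part of a primitive of $A^{-1}(\cosh\frac{\pi z}a-\cosh\frac{\pi R}a)^{-1/2}$. Therefore

$$\mu_{\Omega_a}(dx)=\frac{dx}{\pi A\sqrt{\cosh\frac{\pi R}{a}-\cosh\frac{\pi x}{a}}},\qquad A=\int_R^\infty\frac{du}{\sqrt{\cosh\frac{\pi u}a-\cosh\frac{\pi R}a}} .$$

As $R\to\infty$, this density tends to the value without boundary, $1/(\pi a)$.

These statements are asymptotic, and no claim is made about moderate sample sizes.

## 6. Proofs

### 6.1. Preliminary notation and technical lemmas

Constants $C,c$ do not depend on $n$, $k$ or $f$. The number $\delta\in(0,1/4)$ is fixed first and sent to zero last. The letter $\psi$ denotes a nonnegative continuous function on $K$, and we write $z=x+iy$.

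Let $\Pi_w$ be the projection of $\mathbb L_2(\mathbb R^d)$ onto the frequencies $|\xi|\le w$. Let $\mathsf P_\kappa$ be the projection of $\mathbb L_2(D)$ onto the levels $t_j\le\kappa$ of a basis. For the basis of $H$ and a function $g$ on $D$, we have $\|g\|_H^2=\sum_je^{2t_j}|\langle g,e_j\rangle|^2$. Hence

$$\|g-\mathsf P_\kappa g\|_2\le e^{-\kappa}\|g\|_H.\tag{3}$$

By the Cauchy–Schwarz inequality, for $x\in D$,

$$b_k(x):=\sum_j\frac{e_j(x)^2}{1+e^{2(t_j-k)}}=\sup\big\{|g(x)|^2:\ \|g\|_2^2+e^{-2k}\|g\|_H^2\le1\big\}.\tag{4}$$

Moreover,

$$(1+e^{-2\sqrt k})^{-1}\nu_{k-\sqrt k}\ \le\ b_k\ \le\ \nu_{k+\sqrt k}+\sum_{t_j>k+\sqrt k}e^{2(k-t_j)}e_j^2.\tag{5}$$

If $\int\nu_k$ or $\int b_k$ grows at most polynomially, the last sum tends to zero in $\mathbb L_1(D)$. Since $N$ is regularly varying, it suffices to prove Proposition 1(i) for $b_k$.

**Lemma 6.** *Let $Q$ be continuous on $K$.*

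(a) *If $v$ is psh near $K$ and $v\le Q$ on $D$, then $v\le Q$ on $K$.*

(b) *Lebesgue measure on $D$ is Bernstein–Markov for $(K,Q)$, in the sense of (B1).*

*Proof.* (a) Let $\zeta$ be the arc of Assumption 3 at $x\in\partial D$. The function $v\circ\zeta$ is subharmonic, or identically $-\infty$, near $0\in\mathbb C$. A segment is not thin at its endpoint, so $v(x)=\limsup_{t\downarrow0}v(\zeta(t))\le Q(x)$.

(b) Take polynomials $P_m$ of degree at most $m$ with $\|P_me^{-mQ}\|_2=1$, and put $v_m=m^{-1}\log|P_m|$. For a closed cube $I\subset D$, the Legendre expansion gives

$$\sup_I|P_m|\le|I|^{-1/2}(m+1)^d\|P_m\|_{\mathbb L_2(I)}.$$

Thus $v_m\le\sup_IQ+V_I+o(1)$ on $\mathbb C^d$, where $V_I$ is continuous and vanishes on $I$. So $(v_m)$ is locally bounded above, and $v=(\limsup v_m)^*$ is psh or identically $-\infty$. Shrinking $I$ gives $v\le Q$ on $D$, and hence on $K$ by (a). Hartogs' lemma now gives $\limsup_m\sup_K(v_m-Q)\le0$. ∎

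A compact set $B\subset\mathbb C^d$ is *regular* if $V_B$ is continuous. For such a set and an integer $M\ge1$, put

$$p=MV_B,\qquad G=\{p<1\},\qquad S=\{p=1\}.\tag{6}$$

**Lemma 7.**

(a) *If $v\in M\mathcal L$ and $v\le1$ on $S$, then $v\le\max(1,p)$ on $\mathbb C^d$.*

(b) *Let $v\le1$ be psh near $\{p\le1-\delta\}$. Define $\tilde v=\max((1-2\delta)v,p)$ on $\{p<1-\delta\}$ and $\tilde v=p$ elsewhere. Then $\tilde v\in M\mathcal L$.*

(c) *For every open set $\Omega\supset K$, we have $U_\Omega=0$ on $K$.*

*Proof.* (a) The maximum principle gives $v\le1$ on $G\cup S$. Consider the function equal to $p$ on $G\cup S$ and to $\max(p,v-\varepsilon)$ elsewhere. It equals $p$ near $S$, so it belongs to $M\mathcal L$. It vanishes on $B$, so it is at most $p$. Let $\varepsilon\to0$.

(b) The function $\tilde v$ equals $p$ on $\{p>1-2\delta\}$, so the two definitions glue.

(c) Take for $B$ a closed cube in $D$, and $M$ so large that $\{p\le1\}\subset\Omega$. If $v$ is a competitor for $U_\Omega$, then $\tilde v$ vanishes on $B$, so $\tilde v\le p$. Hence $0\le U_\Omega\le p/(1-2\delta)$ near $B$. Thus $U_\Omega=0$ on $D$, and Lemma 6(a) concludes. ∎

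The next lemma introduces a polynomial problem whose Bergman function approximates $b_k$. Suppose that $K\subset B$ in (6), so that $K$ and $S$ are disjoint.

There is a finite Bernstein–Markov measure $\sigma$ on $S$. Indeed, Lagrange interpolation at Fekete points gives sets $S_m\subset S$ of at most $(m+1)^d$ points such that $\sup_S|P|\le(m+1)^d\max_{S_m}|P|$ when $\deg P\le m$. Take $\sigma=\sum_mm^{-2}\operatorname{Unif}(S_m)$.

For $\tau\ge0$ and an integer $k$, let $\mathcal B_k^\tau$ be the set of polynomials $P$ of degree at most $Mk$ with

$$\int_D|P|^2e^{-2k\tau|x|^2}dx+e^{-2k}\int_S|P|^2d\sigma\le1 .$$

Define

$$\Phi_k^\tau(x)=\sup_{P\in\mathcal B_k^\tau}|P(x)|^2e^{-2k\tau|x|^2},\qquad U^\tau=\big(\sup\{v\in M\mathcal L:\ v\le\tau|x|^2\text{ on }K,\ v\le1\text{ on }S\}\big)^*.$$

**Lemma 8.**

(a) *The measure $\operatorname{MA}(U^\tau)$ is carried by $K\cup S$, and $d!\,k^{-d}\int_D\psi\Phi_k^\tau\to\int_K\psi\operatorname{MA}(U^\tau)$.*

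(b) *We have $|P|\le\exp(k\max(1,p)+o(k))$ on $\mathbb C^d$, uniformly over $P\in\mathcal B_k^\tau$.*

(c) *If an open set $\Omega$ contains $\{p\le1-\delta\}$, then $U^\tau\ge(1-2\delta)U_\Omega$ on $\Omega$. Moreover, $U^0=U_G$ on $G$.*

*Proof.* Use the weight $Q=\tau|x|^2/M$ on $K$ and $Q=1/M$ on $S$. The measure $\mathbf 1_Ddx+\sigma$ is Bernstein–Markov on each of the two pieces, hence on their union. So (B1), with degree $Mk$, gives (a).

We have $\sup_S|P|\le e^{k+o(k)}$, so Lemma 7(a) gives (b).

For (c), apply Lemma 7(b) to $v=U_\Omega$. By Lemma 7(c), $\tilde v$ is a competitor for $U^\tau$, and $\tilde v\ge(1-2\delta)U_\Omega$ on $\Omega$. Taking $\Omega=G$ and $\delta\to0$ gives $U^0\ge U_G$. The reverse inequality follows from Lemma 7(a). ∎

**Lemma 9.** *Let $\Omega$ be admissible. Then $\mu_\Omega$ is carried by $K$. There are increasing sequences $G_i\uparrow\Omega$ of relatively compact subsets, with $\mu_{G_i}\to\mu_\Omega$ weakly on $K$, of each of the following types:*

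(a) *sets (6) with $K\subset B$ and $\{p\le1\}\subset\Omega$;*

(b) *rational domains.*

*Proof.* Let $F\supset K$ be a conjugation-invariant compact subset of $\Omega$. A small closed neighbourhood $B$ of $F$ is regular, and its polynomial hull $\{V_B=0\}$ lies in $\Omega$, by (B3). Hence $\{MV_B\le1\}\subset\Omega$ for large $M$. This gives an exhaustion of type (a).

For (b), choose $\varepsilon>0$ and an integer $R$ with $F\subset\{\varpi<-\varepsilon\}\cap\{|z|<R/2\}$. A point $z$ of the compact set $\{\varpi\ge-\varepsilon,\ |z|\le R\}$ lies outside the hull of $F$. So some polynomial satisfies $|P(z)|>2$ and $\sup_F|P|<1/2$.

Write $P=P'+iP''$ with real coefficients. By the symmetry of $F$, both parts have modulus less than $1/2$ on $F$, and one of them has modulus greater than $1$ at $z$. We may make its coefficients rational. Finitely many such polynomials $P_l$ suffice, by compactness. For large $r$, the rational domain $\{|z|^2/R^2+\sum_l|P_l|^{2r}<1\}$ contains $F$ and is relatively compact in $\Omega$.

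Along either exhaustion, $U_{G_i}$ decreases to a psh function that is at least $U_\Omega$. The limit is at most $1$ and vanishes on $D$, so it equals $U_\Omega$. By (B2), $\mu_{G_i}\to\mu_\Omega$ against compactly supported test functions. In case (a) the measures are carried by $K$, by Lemma 8. Hence so is $\mu_\Omega$ for every admissible $\Omega$, including the rational domains. ∎

**Lemma 10.** *Every measure $\mu$ of Section 2.3 dominates a positive multiple of Lebesgue measure on $D$. For $0<a<\infty$ there is $c>0$ such that $\mu_{\Omega_a}\ge(1+c)\,d!\,c_d\,a^{-d}\,dx$ on $D$.*

*Proof.* The measure $\operatorname{MA}(|y|)$ is $d!\,c_d$ times Lebesgue measure on $\mathbb R^d$, because the subdifferential of $|y|$ at $0$ is the unit ball. By (B2), a locally bounded psh function that vanishes on $D$ and dominates $A|y|$ near $D$ therefore has Monge–Ampère measure at least $d!\,c_dA^d\,dx$ on $D$.

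If $\Omega\subset\Omega_a$, then $U_\Omega\ge|y|/a$. Also, $V_K^*$ vanishes on $D$, by comparison with cubes, and it dominates a multiple of $|y|$ near $D$, by (B4). This proves the first claim.

For the second, take $R$ with $K\subset\{|x|<R/2\}$. Let $u$ be the bounded harmonic function on $\{\lambda\in\mathbb C:|\operatorname{Im}\lambda|<a\}\setminus[-R,R]$ with boundary values $0$ on the segment and $1$ on the two lines. It is subharmonic on the whole strip.

In the upper half-strip, $u-\operatorname{Im}\lambda/a$ is harmonic and positive, and it vanishes on $[-R,R]$. Hopf's lemma gives $u(\lambda)\ge(1+c)\operatorname{Im}\lambda/a$ for $|\operatorname{Re}\lambda|\le R/2$ and small $\operatorname{Im}\lambda\geq0$.

For every real unit vector $e$, the function $z\mapsto u(e\cdot z)$ is a competitor for $U_{\Omega_a}$. Choosing $e=y/|y|$ gives $U_{\Omega_a}\ge(1+c)|y|/a$ near $K$. ∎

### 6.2. Proof of Proposition 1

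**Step 1. Small slopes.** We first prove a dimension count in the spirit of Landau (1967).

*Claim. There is $c_0>0$, depending on $\delta$ and $D$, with the following property. For large $w$, some subspace of $\mathbb L_2(D)$ of dimension at most $(|D|+\delta)c_dw^d$ approximates every $g=\Pi_wg$ within $e^{-c_0w}\|g\|_{\mathbb L_2(\mathbb R^d)}$.*

Since $|K|=|D|$, we can cover $K$ by finitely many closed cubes $I$, each inside an open cube $I'$, with $\sum|I'|\le|D|+\delta/2$. For each integer $r\geq1$ there is $\chi_r\in C_c^\infty(I')$, equal to $1$ on $I$, with $|\partial^\alpha\chi_r|\le C(Cr)^{|\alpha|}$ for $|\alpha|\le r$ (Hörmander, 1983, Theorem 1.4.2). Then $|\mathcal F\chi_r(\xi)|\le C(Cr/|\xi|)^r$. For $|\xi|>(1+\varepsilon)w$, it follows that

$$|\mathcal F(\chi_rg)(\xi)|\le Cw^{d/2}(C_\varepsilon r/|\xi|)^r\|g\|_{\mathbb L_2(\mathbb R^d)}.$$

Take $r=\lfloor w/(eC_\varepsilon)\rfloor$. Expand $\chi_rg$ in a Fourier series on $I'$, and keep the frequencies $|\xi|\le(1+\varepsilon)w$. The error is at most $Cw^de^{-r}\|g\|_{\mathbb L_2(\mathbb R^d)}$, and the number of terms is $(1+o(1))c_d|I'|(1+\varepsilon)^dw^d$. Use these approximations on a partition of $D$ subordinate to the cubes $I$. For small $\varepsilon$, this proves the claim.

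Now let $\omega$ have slope at most $a_0=c_0/2$. For large $w$, the subspace approximates the unit ball of $H_\omega$ within $e^{-c_0w}+e^{-\omega(w)}\le2e^{-\omega(w)}$. Taking $w=W(k+1)$, the min-max principle gives

$$\int_D\nu_k\le(|D|+\delta)\,c_dW(k+1)^d.\tag{7}$$

Conversely, replacing $\|g\|_2$ by $\|g\|_{\mathbb L_2(\mathbb R^d)}$ in (4) gives, on $D$,

$$b_k\ge(2\pi)^{-d}\int\frac{d\xi}{1+e^{2\omega(|\xi|)-2k}}\ge(1-o(1))\,c_dW(k)^d .$$

By (5), the negative part of $\nu_k/(c_dW(k)^d)-1$ tends to zero in $\mathbb L_1(D)$. Together with (7), this proves (ii), and also (i) for slope zero.

**Step 2. Holomorphic spaces: upper bound.** Let $H=A^2(\Omega)$, or let $H=H_\omega$ with $0<a<\infty$ and $\Omega=\Omega_a$. In both cases the unit ball of $H$ is a locally bounded family of holomorphic functions on $\Omega$. Take $G$ as in Lemma 9(a).

Let $g$ satisfy the constraint in (4). By (B3), there are polynomials $P_j$ of degree at most $j$ with

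$$\sup_B|g-P_j|\le Ce^{k-(1-\delta)j/M}.$$

A polynomial of degree $j$ is bounded on $S$ by $e^{j/M}$ times its supremum on $B$. Summing the differences $P_{j+1}-P_j$ therefore gives $\sup_S|P_j|\le Ce^{k+\delta j/M}$.

Put $k'=\lceil k/(1-2\delta)\rceil$ and $P=P_{Mk'}$. Then

$$\sup_K|g-P|\le Ce^{-\delta k'},\qquad e^{-k'}\sup_S|P|\le Ce^{-\delta k'}.$$

Thus $P\in(1+o(1))\mathcal B_{k'}^0$, and $b_k^{1/2}\le(1+o(1))(\Phi_{k'}^0)^{1/2}+o(1)$ uniformly on $D$. Apply Lemma 8, let $\delta\to0$, and then let $G\uparrow\Omega$. We obtain

$$\limsup_k\ d!\,k^{-d}\int_D\psi\,b_k\le\mu_\Omega(\psi).$$

**Step 3. Lower bound for $A^2(\Omega)$.** Scale $\varpi$ so that $\varpi\le-1$ on $K$. Let $B$ be a small closed neighbourhood of $\overline\Omega$, and let $M$ be large. By (B3), we can arrange that $\Omega\subset G\subset\{\varpi<\delta\}$.

By Lemma 8(b), every $P\in\mathcal B_k^0$ has $\|P\|_{A^2(\Omega)}\le e^{k+o(k)}$. Hence $b_{(1+\delta)k}\ge(1-o(1))\Phi_k^0$. Since $b_k$ increases with $k$,

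$$\liminf_k\ d!\,k^{-d}\int_D\psi\,b_k\ge(1+\delta)^{-d}\mu_G(\psi).$$

Consider the function equal to $\max(U_\Omega-\delta,1+\varpi)$ on $\Omega$ and to $1+\varpi$ elsewhere. It is psh, nonpositive on $D$, and at most $1+\delta$ on $G$. Therefore

$$\frac{U_\Omega-\delta}{1+\delta}\le U_G\le U_\Omega\quad\text{on }\Omega.$$

By (B2), $\mu_G(\psi)\to\mu_\Omega(\psi)$ as $\delta\to0$.

**Step 4. Lower bound for $0<a<\infty$.** The tube is unbounded, so we damp the polynomials with a Gaussian factor. Let $B$ be the real ball of radius $aM$ centred at $0$, and let $\tau=\delta$.

By (B4), $p\le|z|/a$, and $p\to|y|/a$ locally uniformly as $M\to\infty$. For $M=M(\delta)$ large, we have $K\subset B$, $\{p\le1-\delta\}\subset\Omega_a$, and

$$\max(1,p(z))-\delta\operatorname{Re}(z\cdot z)\le1+C_1\delta-\tfrac\delta2|x|^2\quad\text{for }|y|\le a(1+\delta).\tag{8}$$

Here $z\cdot z=\sum z_i^2$, and $C_1$ depends only on $a$. To check (8), use $p\le|z|/a$ for large $|x|$ and uniform convergence for bounded $|x|$.

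For $P\in\mathcal B_k^\delta$, put $g(z)=P(z)e^{-k\delta\,z\cdot z}$, so that $\|g\|_2\le1$. Lemma 8(b), (8) and a shift of contour give

$$|\mathcal Fg(\xi)|\le\exp\big((1+C_1\delta)k+o(k)-a(1+\delta)|\xi|\big).$$

Hence $\|g\|_{H_\omega}\le e^{(1+C_1\delta)k+o(k)}$, and

$$b_{(1+(C_1+1)\delta)k}\ge(1-o(1))\,\Phi_k^\delta.\tag{9}$$

If $v$ is a competitor for $U^\delta$, then $(v-\delta\operatorname{Re}(z\cdot z))/(1+C_1\delta)$ is a competitor for $U_{\Omega_a}$, by Lemma 7(a) and (8). With Lemma 8(c), this gives

$$(1-2\delta)U_{\Omega_a}\le U^\delta\le(1+C_1\delta)U_{\Omega_a}+\delta|z|^2\quad\text{on }\Omega_a .$$

So $U^\delta\to U_{\Omega_a}$ locally uniformly as $\delta\to0$. Taking $M(\delta)\to\infty$, the sets $S$ avoid a fixed neighbourhood of $K$. By (B2), $\int_K\psi\operatorname{MA}(U^\delta)\to\mu_{\Omega_a}(\psi)$. Lemma 8(a) and (9) give the required lower bound.

**Step 5. Infinite slope.** Write $W=W(k)$, $\ell=\log(k/W)$ and $m=k/\ell$. Then $\ell\to\infty$, $m\to\infty$, $m=o(k)$ and $\log(m/W)\sim\ell$.

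Let $\Psi_j(x)=\sup\{|P(x)|^2:\deg P\le j,\ \|P\|_2\le1\}$. This is the function $\nu_j$ of the polynomial basis. By Lemma 6 and (B1), $d!\,j^{-d}\Psi_j\,dx\to\mu_K$. It remains to compare $b_k$ with $\Psi_j$ for $j$ close to $m$.

*Upper bound.* Let $\|g\|_{H_\omega}\le1$ and $w=W(3k)\le CW$. The Cauchy–Schwarz inequality gives $\sup|g-\Pi_wg|\le Ce^{-3k/2}$ and $\int|\mathcal Fg|\le C$. The Taylor polynomial of $\Pi_wg$ of degree $j=\lceil(1+\delta)m\rceil$ has error on $K$ at most

$$\frac{C(Cw)^{j+1}}{(j+1)!}=e^{-(1+\delta+o(1))k}.$$

So polynomials of degree $j$ approximate the unit ball of $H_\omega$ uniformly on $K$ within $o(e^{-k})$. By (4), $b_k^{1/2}\le(1+o(1))\Psi_j^{1/2}+o(1)$.

*Lower bound.* Let $\deg P\le(1-2\delta)m$ and $\|P\|_2\le1$. Put $r=\lceil m\rceil$ and $\varepsilon=W(\delta k/2)/(r\sqrt d)$, so that $\log(1/\varepsilon)\sim\ell$. Define

$$h(x)=\prod_{i=1}^d\Big(\frac{\sin\varepsilon x_i}{\varepsilon x_i}\Big)^r.$$

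On any fixed complex ball, $|\log h|\le Cr\varepsilon^2=o(m)$. Let $T$ be the Taylor polynomial of $1/h$ of degree $\lfloor\delta m\rfloor$. Cauchy's estimates give $|1/h-T|\le e^{o(m)}2^{-\delta m}$ on $K$. Hence $hT\to1$ uniformly on $K$.

The polynomial $PT$ has degree at most $(1-\delta)m$, and $\|PT\|_2\le e^{o(m)}$. A Legendre expansion on a cube in $D$ bounds the sum of the moduli of its coefficients by $C^m=e^{o(k)}$. For $|\alpha|\le r-1$, scaling gives $\|x^\alpha h\|_{\mathbb L_2(\mathbb R^d)}\le C\varepsilon^{-|\alpha|-d/2}$. Finally, the spectrum of $g=PTh$ lies in $\{|\xi|\le W(\delta k/2)\}$. Therefore

$$\|g\|_{H_\omega}\le e^{\delta k/2}\,e^{(1-\delta+o(1))k}=o(e^k).$$

Since $g=(1+o(1))P$ on $D$, (4) gives $b_k\ge(1-o(1))\Psi_{\lfloor(1-2\delta)m\rfloor}$. Let $\delta\to0$. ∎

### 6.3. Proof of Proposition 2 and Theorem 3

Put $g_l=f^{(l)}-f\otimes f$. Then $|g_l|\le f_\infty^2$ and $\int|g_l|\le2\beta(l)$, so

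$$\sum_{l\ge1}\|g_l\|_{\mathbb L_2(D^2)}\le\sqrt2\,f_\infty\bar\beta .$$

We have $\operatorname{Cov}(e_j(X_0),e_j(X_l))=\int g_l\,(e_j\otimes e_j)$, and the functions $e_j\otimes e_j$ are orthonormal. By Bessel's inequality,

$$\sum_j\varphi_j^2\,|\operatorname{Cov}(e_j(X_0),e_j(X_l))|\le\sqrt J\,\|g_l\|_{\mathbb L_2(D^2)} .$$

Truncation can only reduce the loss, so the bias-variance decomposition proves (2).

For Theorem 3, let $Z=\max_{u\in\mathcal U}|\hat m(u)-\langle f,u\rangle|$. The definition of $\bar f$ gives $|\langle\bar f-f,u\rangle|\le2Z$ for $u\in\mathcal U$. For every $\eta$, the definition of $\hat\eta$ then gives

$$\|\hat f-f\|_2^2-\|\hat f_\eta-f\|_2^2\le2\langle\bar f-f,\hat f-\hat f_\eta\rangle\le4Z\big(\|\hat f-f\|_2+\|\hat f_\eta-f\|_2\big).$$

Both losses are at most $|D|^{1/2}\log n$. Hence

$$\|\hat f-f\|_2\le\|\hat f_\eta-f\|_2+\min\big(4Z,\ |D|^{1/2}\log n\big).$$

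Suppose first that the training sample and the retained blocks are independent. If $\|u\|_2=1$, a block average of $u$ has variance at most $C_0/q_n$, where $C_0=f_\infty+3f_\infty\bar\beta$. The median deviates only if at least half of the blocks do. Condition on the training sample, and use Chebyshev's inequality and a union bound. For $t\ge1$,

$$\mathbf P\big(Z>t\sqrt{C_0/q_n}\big)\le|\mathcal E_n|^2\,2^{r_n}t^{-r_n}\le(2e/t)^{r_n}.$$

Since $r_n\ge3$, this gives $\mathbf EZ^2\le C/q_n\le C(\log\log n)^2/n$.

By (B6), the actual law is within $r_n\beta(q_n)$ in total variation of the independent one. Since $\beta$ is nonincreasing, $\beta(q_n)\le\bar\beta^2/q_n^2$. The second moment of the truncated remainder thus changes by at most $Cr_n(\log n)^2/q_n^2=o(1/n)$. Minkowski's inequality concludes. ∎

### 6.4. Proof of Theorem 4: upper bound

The remainder in Theorem 3 is $o(\sqrt{N_n/n})$, and $\mu(f)$ is bounded below by Lemma 10. So it suffices to find $\eta\in\mathcal E_n$ such that, for large $n$ and uniformly on $\mathbb F$,

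$$R_n^2(\hat f_\eta,f)\le(\mu(f)+C\delta)\,N_n/n,$$

with $C$ independent of $\delta$. In each case below the basis is fixed, so it is available for large $n$. We round $\kappa$ up to its grid, which multiplies it by $1+o(1)$. Also $J=O(N_n)$ in each case, so the last term of (2) is negligible.

In Cases 1–3 we use the filter $\varphi_{\kappa,\infty}$. There $\mathbb F$ is relatively compact in $C(K)$, so weak convergence of measures is uniform over $\mathbb F$.

**Case 1: holomorphic spaces.** By Lemma 9(b), choose a rational domain $G$, relatively compact in $\Omega$, with $\mu_G(f)\le\mu_\Omega(f)+\delta$ on $\mathbb F$. Use the basis of $A^2(G)$ and $\kappa=k_n$. The class $\mathbb F$ is bounded in $A^2(G)$, so the squared bias is $O(1/n)$ by (3). Proposition 1(i) gives the variance.

**Case 2: infinite slope.** Use polynomials of degree $\kappa=\lceil(1+\delta)k_n/\log(k_n/W(k_n))\rceil$. By Step 5 of Section 6.2, the squared bias is $o(1/n)$, and $\int f\nu_\kappa\sim(1+\delta)^dN_n\mu_K(f)$.

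In the remaining cases, use the basis of the weight $a't$, with $a'\le a_0(\delta)$ rational. Applying (3) to $\Pi_wg$ gives

$$\|g-\mathsf P_vg\|_2\le\|g-\Pi_wg\|_{\mathbb L_2(\mathbb R^d)}+e^{a'w-v}\|g\|_{\mathbb L_2(\mathbb R^d)}.\tag{10}$$

By Proposition 1(ii), for large $v$ and every density $f\le f_\infty$,

$$\int_Df\nu_v\le(1+2\delta f_\infty)\,c_d\,(v/a')^d.\tag{11}$$

**Case 3: slope zero.** Take $w=W(k_n)$ and $\kappa=a'w+k_n$. Since the slope is zero, $\kappa\sim a'w$. By (10), the squared bias is $O(1/n)$, and (11) gives the variance.

**Case 4: Sobolev spaces.** Take $\kappa=a'W_n$ and $\varphi=\varphi_{\kappa,s'}$, where $s'$ is the first grid point at least $s$. Then $(1-\varphi(t))^2=\pi((-\infty,t))$ for a probability measure $\pi$ on $[\sqrt\kappa,\kappa]$. So the squared bias equals $\int\|f-\mathsf P_vf\|_2^2\,d\pi(v)$.

Extend $f$ as $g=g_0+g_1$, where $g_0\in H^s$ is a fixed extension of $f_0$ and $\|g_1\|_{H^s}\le L$. Apply (10) with $w=(v-\log n)/a'$, and then Minkowski's inequality. The bias is at most

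$$\Big((2\pi)^{-d}\int\big(1-\varphi(a'|\xi|+\log n)\big)^2|\mathcal Fg(\xi)|^2d\xi\Big)^{1/2}+\frac Cn .$$

The factor $1-\varphi(a'|\xi|+\log n)$ vanishes for $a'|\xi|\le\sqrt\kappa-\log n$. Elsewhere it is at most $(1+o(1))(|\xi|/W_n)^s$. The contribution of $g_0$ is therefore $o(W_n^{-s})$, and the squared bias is at most $(L^2+o(1))W_n^{-2s}$.

Integrating (11) against $d(-\varphi^2)$ bounds the variance term by

$$(1+C\delta)\frac{c_dW_n^d}{n}\int_0^1(1-u^s)^2\,d(u^d)=(1+C\delta)\frac{c_dW_n^d}n\cdot\frac{2s^2}{(s+d)(2s+d)}.$$

By (1),

$$L^2W_n^{-2s}=\frac{c_dW_n^d}{n}\cdot\frac{sd}{(s+d)(2s+d)}.$$

The two terms add up to at most $(1+C\delta)N_n/n$. ∎

### 6.5. Proof of Theorem 4: lower bound

We take independent observations and use the van Trees inequality, as Belitser and Levit (1995) did for ellipsoids. The perturbations are multiplied by an approximation $\rho$ of $\sqrt{f_0}$, which makes their Fisher information independent of $f_0$.

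**Lemma 11.** *Let $\rho$ be a real function with $\rho^2\le f_0$ on $D$. Let $y=(y_1,\dots,y_J)^\top$ be bounded real functions on $D$, depending on $n$, with Gram matrix $\Gamma$. Put $Y=\theta^\top y$, where $\theta\sim\mathcal N(0,I_J)$. Suppose that $\mathbf E\|Y\|_2^2=O(1)$ and that, for every $\varepsilon>0$,*

$$\mathbf P\big(\|\rho Y\|_\infty>\varepsilon\ \text{ or }\ \|\rho Y\|_H>L\big)=O(n^{-3}).\tag{12}$$

*Then, for all small $\varepsilon>0$ and every estimator $\tilde f$,*

$$\sup_{f\in\mathbb F,\ \|f-f_0\|_\infty\le\varepsilon}R_n^2(\tilde f,f)\ge\frac{\mathcal I}{1+\delta}-\frac Cn,\qquad\mathcal I=\int_D\rho^2\,y^\top(I+n\Gamma)^{-1}y .$$

*Proof.* We first reduce to the case $\int_D\rho y=0$. Replace $y$ by $\Pi y$, where $\Pi$ projects $\mathbb R^J$ onto the orthogonal complement of $\int_D\rho y$. The vector $\Pi\theta$ is the average of $\theta$ and of a reflection of $\theta$. By convexity, the probability in (12) is at most doubled.

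With $\Sigma=\sum_jy_j\otimes y_j$, we have $n\mathcal I=\operatorname{tr}\big(\rho^2[1-(1+n\Sigma)^{-1}]\big)$. The replacement changes the bracket by an operator of rank at most one and norm at most one. So it changes $\mathcal I$ by at most $f_\infty/n$.

Let $\chi$ be smooth, with $\chi(t)=t$ for $|t|\le\varepsilon$, $|\chi|\le2\varepsilon$ and $0\le\chi'\le1$. For small $\varepsilon$,

$$f_\theta=\frac{f_0+\chi(\rho Y)}{1+\int_D\chi(\rho Y)}$$

is a density, bounded away from zero uniformly in $\theta$. Its score in the direction $v$ is the centred version of $\chi'(\rho Y)\rho\,v^\top y/(f_0+\chi(\rho Y))$. Since $\rho^2\le f_0$, the Fisher information of the sample is at most $(1+\delta)n\Gamma$ when $\varepsilon$ is small.

We may assume that $0\le\tilde f\le f_\infty$. Apply (B5) to $\tilde f(x)-f_0(x)$ as an estimator of $\rho(x)\theta^\top y(x)$, and integrate over $x$. This gives

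$$\mathbf E\|\tilde f-f_0-\rho Y\|_2^2\ge\mathcal I/(1+\delta).$$

Outside the event in (12), $f_\theta=f_0+\rho Y$ belongs to $\mathbb F$ and is within $\varepsilon$ of $f_0$. That event contributes $O(n^{-3/2})$ to the expectation, by the Cauchy–Schwarz inequality and the Gaussian bound $\mathbf E\|Y\|_2^4\le3(\mathbf E\|Y\|_2^2)^2$. ∎

On these alternatives, $\mu(f)\le\mu(f_0)+\varepsilon\mu(K)$. It therefore suffices to construct priors for which $\liminf n\mathcal I/N_n$ is arbitrarily close to $\mu(f_0)$.

**Supersmooth spaces.** Choose a real trigonometric polynomial $\rho$ with $(1-\delta)f_0\le\rho^2\le f_0$ on $K$, and let $A$ bound its frequencies. Put $H'=H$ if $H=A^2(\Omega)$, and $H'=H_{\omega(\cdot+A)}$ if $H=H_\omega$. Multiplication by $\rho$ is bounded from $H'$ to $H$. The space $H'$ has the same measure $\mu$ and an equivalent function $N$.

Let $e_j$ run over the elements of the basis of $H'$ with level at most $k'=(1-\delta)k_n$. Their number is at most a power of $\log n$. Put $y_j=n^{-1/2+\delta/4}e_j$. Then

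$$\|\rho Y\|_\infty+\|\rho Y\|_H\le C\|Y\|_{H'}\le Cn^{-1/2+\delta/4}e^{k'}|\theta|=Cn^{-\delta/4}|\theta|,$$

which gives (12). Since $n\Gamma=n^{\delta/2}I$, Proposition 1(i) gives

$$n\mathcal I\sim\int_D\rho^2\nu_{k'}\sim N\big((1-\delta)k_n\big)\,\mu(\rho^2).$$

Let $\delta\to0$ and use the regular variation of $N$.

**Sobolev spaces.** Choose $\rho\in C_c^\infty(D)$ with $\rho^2\le f_0$ and $\int\rho^2\ge1-\delta$. Put $D$ inside a cube of side $\Lambda$, and set $w=(1-\delta)W_n$. For $\xi\in(2\pi/\Lambda)\mathbb Z^d$ with $\delta w\le|\xi|\le w$, define

$$\sigma_\xi^2=\frac1n\big((w/|\xi|)^s-1\big).$$

The functions $y_j$ are $\sqrt2\Lambda^{-d/2}\sigma_\xi\cos(\xi\cdot x)$ and $\sqrt2\Lambda^{-d/2}\sigma_\xi\sin(\xi\cdot x)$, with one $\xi$ from each pair $\pm\xi$.

The variance of $Y(x)$ is $O(w^d/n)$, which is a negative power of $n$. By Bernstein's inequality for trigonometric polynomials, $\sup|Y|$ is at most twice the maximum of $|Y|$ over a grid of $Cw^d$ points. This controls the first event in (12).

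As $|\xi|\to\infty$, we have $\|\rho e^{i\xi\cdot x}\|_{H^s(\mathbb R^d)}^2\sim|\xi|^{2s}\int\rho^2$, and $\int\rho^2\le1$. Riemann sums and (1) give

$$\mathbf E\|\rho Y\|_{H^s}^2\le(1+o(1))\frac{c_dw^{2s+d}}{n}\cdot\frac{sd}{(s+d)(2s+d)}=(1+o(1))(1-\delta)^{2s+d}L^2.$$

The map $\theta\mapsto\|\rho Y\|_{H^s}$ is Lipschitz with constant $Cw^s\max\sigma_\xi\le Cw^{-d/2}$. Gaussian concentration controls the second event in (12).

Finally, $\Gamma$ is bounded by the Gram matrix on the cube, which is diagonal with entries $\sigma_\xi^2$. Hence

$$n\mathcal I\ge(1-\delta)\Lambda^{-d}\sum_\xi\frac{n\sigma_\xi^2}{1+n\sigma_\xi^2}\sim\frac{1-\delta}{(2\pi)^{d}}\int_{\delta w\le|\xi|\le w}\Big(1-\frac{|\xi|^s}{w^s}\Big)d\xi\ge(1-C\delta)N_n.$$

This completes the proof of Theorem 4. ∎

### 6.6. Proof of Theorem 5

If $a=0$, the ratio equals $1$. If $0<a<\infty$, then $W(k)\sim k/a$. The ratio tends to $a^d\mu_{\Omega_a}(f)/(d!\,c_d)$, which is at least $1+c$ by Lemma 10. If $a=\infty$, put $\ell=\log(k_n/W(k_n))\to\infty$. The ratio equals $\mu_K(f)(e^\ell/\ell)^d/(d!\,c_d)$, and $\mu_K(f)>0$ by Lemma 10. ∎

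## Appendix A: The examples satisfy Assumption 3

In Example 1, each $x\in D$ satisfies $x+A^{-1}[0,r]^d\subset D$ for one of finitely many invertible matrices $A$. Approach a boundary point $x$ by points of $D$ that share the same matrix. This gives $x+A^{-1}(0,r)^d\subset D$. So $x$ is accessible by a segment and is not a density point of $\partial D$. Hence $|\partial D|=0$.

In Example 2, vertical segments give access, and graphs of continuous functions have measure zero.

In Example 3, the boundary has dimension less than $d$, and the curve selection lemma gives the arc (Bierstone and Milman, 1988).

## Appendix B: Classical results

**(B1)** (Berman, Boucksom and Witt Nyström, 2011, Theorem B.) Let $E\subset\mathbb C^d$ be compact and non-pluripolar, and let $Q\in C(E)$. A finite measure $\lambda$ on $E$ is *Bernstein–Markov* for $(E,Q)$ if

$$\sup_E|P|e^{-mQ}\le e^{o(m)}\|Pe^{-mQ}\|_{\mathbb L_2(\lambda)}$$

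uniformly over $\deg P\le m$. In that case, weakly on $E$,

$$\frac{d!}{m^d}\,\sup_{\deg P\le m}\frac{|P|^2e^{-2mQ}}{\|Pe^{-mQ}\|^2_{\mathbb L_2(\lambda)}}\ \lambda\ \longrightarrow\ \operatorname{MA}\Big(\big(\sup\{v\in\mathcal L:v\le Q\text{ on }E\}\big)^*\Big).$$

The limit is a probability measure carried by $E$. Any set containing a real cube is non-pluripolar.

**(B2)** (Bedford and Taylor, 1982; Guedj and Zeriahi, 2017, Chapter 3.) If locally bounded psh functions converge to a locally bounded psh function, either decreasingly or locally uniformly, then their Monge–Ampère measures converge weakly. If $u_1\le u_2$ are locally bounded and psh, then $\mathbf 1_{\{u_1=u_2\}}\operatorname{MA}(u_1)\le\operatorname{MA}(u_2)$. This is Demailly's inequality.

**(B3)** (Siciak, 1981; Klimek, 1991, Chapter 5.) Real cubes and closed $\varepsilon$-neighbourhoods of compact sets are regular. The set $\{V_B=0\}$ is the polynomial hull of $B$, and every psh function on $\mathbb C^d$ has the same supremum on $B$ and on its hull.

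If $B$ is regular and $0<t'<t$, every bounded holomorphic function $g$ on $\{V_B<t\}$ satisfies

$$\inf_{\deg P\le j}\sup_B|g-P|\le Ce^{-t'j}\sup|g| .$$

This is the Bernstein–Walsh–Siciak theorem. The constant is independent of $g$ by the uniform boundedness principle.

**(B4)** (Lundin's formula; Klimek, 1991, Section 5.4.) For the real unit ball $B$,

$$V_B(z)=\tfrac12\operatorname{arcosh}\big(|z|^2+|z\cdot z-1|\big).$$

Consequently, $\operatorname{arsinh}|y|\le V_B(z)\le|z|$, and $R\,V_B(z/R)\to|y|$ locally uniformly as $R\to\infty$.

**(B5)** (The van Trees inequality; see Gill and Levit, 1995.) Let $\theta\sim\mathcal N(0,I_J)$. Suppose that the likelihood is positive and smooth in $\theta$, with bounded score and Fisher information at most a fixed matrix $F$. Then every bounded statistic $T$ satisfies

$$\mathbf E(T-v^\top\theta)^2\ge v^\top(I+F)^{-1}v,\qquad v\in\mathbb R^J .$$

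**(B6)** (See Yu, 1994.) The joint law of $r+1$ blocks of a $\beta$-mixing sequence, separated by gaps of length $q$, is within $r\beta(q)$ in total variation of the product of their laws.
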